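# How Finely Can Schooling Be Measured? Efficient Estimation of Monotonic Path-Specific Effects with Categorical and Continuous Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Opacic (2025) decomposes the effect of an educational transition into monotonic path-specific effects. For binary transitions, he shows that these can be estimated efficiently when products of nuisance errors are $o(n^{-1/2})$, and he leaves general categorical and continuous transitions open. I determine exactly how far this theorem extends. For arbitrary mediators, whose categories may change with the sample size, the product condition suffices for efficiency if and only if an explicit index of pathway rarity tends to zero. A new U-statistic is efficient under this condition. When the condition fails, no estimator is uniformly efficient, even with known propensity scores. I also derive the minimax rate, $n^{-1/2}+\epsilon\delta+\min\{\delta^2,D/n\}$, where $\epsilon$ and $\delta$ are the propensity and regression errors and $D$ is an explicit function of the number of pathways. For the effect through the $k$th of $K$ transitions, $2\le k<K$, one can accommodate $o(n)$ equally common pathways, but only $o(n^{k/(2k-2)})$ pathways of arbitrary frequency.

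*Keywords:* causal inference, mediation, double robustness, minimax rates, education

## 1 Introduction

Students who continue their education also choose where and how to continue it. A high school graduate enters one of many colleges, and a college entrant completes one of many degrees. Each choice shapes later transitions, so the number of educational pathways can be large, and many of them are rare.

Building on Heckman et al. (2018) and Zhou (2022a), Opacic (2025) treats later transitions as mediators of an earlier one. He splits its average effect into a direct effect and monotonic path-specific effects (MPSEs) $\theta_1,\dots,\theta_K$. His Theorem 3.2 shows that a debiased machine learning estimator of $\theta_k$ is semiparametric efficient if the product of the propensity and regression errors is $o(n^{-1/2})$ at each stage. That theorem requires binary transitions. His supplement outlines a decomposition with one categorical transition, and his conclusion lists the general categorical and continuous cases as open.

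In this article, I extend the efficiency theorem to arbitrary mediators and show that the extension cannot be taken further. There are three contributions.

First, I construct an estimator that is efficient under the same stagewise product condition, provided that rare pathways carry little weight. Its ingredients are the doubly robust scores for the g-formula (Luedtke et al., 2017; Rotnitzky et al., 2017). I multiply scores from distinct individuals, an idea familiar from higher-order influence functions (Robins et al., 2008) and leave-out variance estimation (Kline et al., 2020). The new step is a telescoping product of truncated scores. It keeps the bias stagewise and places no restriction on the values of the last two transitions involved.

Second, I prove that the rarity condition is necessary, for every sequence of pathway frequencies. Efficiency theory is available for other multiple-mediator estimands (Benkeser and Ran, 2021; Zhou, 2022b; Ou et al., 2026), and Heiler and Knaus (2021) study a related decomposition with many versions of a treatment at a single time. These works give sufficient conditions. The obstruction found here arises when several counterfactual quantities must be multiplied within each rare pathway. To quantify it, I borrow an information inequality for trees from Evans et al. (2000) and Abbe and Boix (2018).

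Third, I obtain the minimax rate in terms of the number of pathways. I use the structure-agnostic formulation of Balakrishnan et al. (2023), in which only the accuracy of the fitted nuisance functions is known. The term $\epsilon\delta$ is known to be unavoidable for average treatment effects (Jin and Syrgkanis, 2024). The term $\min\{\delta^2,D/n\}$ and the resulting thresholds are, to my knowledge, new.

Section 2 defines the effects, Section 3 presents the estimators and theorems, Section 4 gives examples, and Section 5 concludes. Proofs are in the Supplemental Materials.

## 2 Monotonic Path-Specific Effects

### 2.1 A Single Intermediate Transition

Let $A$ indicate high school completion, let $M_1$ record the college attended, with $M_1=0$ for none, and let $Y$ be earnings. Since non-completers cannot attend college, the average treatment effect is

$$
\tau_0=\mathbb E[Y(1,0)-Y(0)]+\sum_{m\ne0}\Pr[M_1(1)=m]\,\mathbb E[Y(1,m)-Y(1,0)]+\eta_1,
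$$

where $\eta_1=\sum_{m\neq0}\operatorname{cov}[\mathbb I\{M_1(1)=m\},Y(1,m)-Y(1,0)]$. This is the categorical decomposition in Opacic's Supplementary Material I. The first term is the direct effect $\Delta_0$, and the rest is $\theta_1$.

### 2.2 Generalization to $K$ Intermediate Transitions

Fix $K$. We observe $n>K$ independent copies of $O=(Z_0,M_0,\dots,Z_K,M_K,Y)\sim P$, where $Z_0=X$ and $M_0=A\in\{0,1\}$. Covariates and mediators are Euclidean vectors, with categories coded as integers. The value $M_j=0$ means leaving education, after which all mediators and covariates are recorded as zero. Write $I_j=\mathbb I\{M_j\ne0\}$, $\overline M_j=(M_0,\dots,M_j)$ and $H_j=(\overline Z_j,\overline M_{j-1})$.

A *pathway* of level $j$ is a sequence $v=(1,m_1,\dots,m_j)$ with nonzero entries. Its initial segment of level $i$ is denoted by $v_i$.

**Assumption 1 (Positivity and moments).** There are a constant $B\ge4$ and known probability kernels $r_j(dm\mid v_{j-1})$ on the nonzero values of $M_j$, $0\le j\le K$, with the following property. Among units who reach transition $j$, the law of $M_j$ given $H_j$ has a density $p_j(m\mid H_j)\in[1/B,B]$ with respect to $r_j(\cdot\mid\overline M_{j-1})$ plus a unit mass at zero. Moreover, $\mathbb E[Y^2\mid H_K,M_K]\le B^2$.

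For binary transitions, $p_j$ is the propensity score and the density condition is ordinary positivity. In general, a category may be arbitrarily rare, but its probability must be known within a constant factor, for example from enrollment counts.

Let $R$ be the law on level-$K$ pathways generated by $r_0,\dots,r_K$. Let $\rho(v_j)$ be the $R$-probability of the initial segment $v_j$. It may be zero when a mediator is continuous.

For a pathway $v$ of level $j$, let $Y(v)$ be the outcome when $\overline M_j$ is set to $v$. Let $Y(v,0)$ be the outcome when the unit is then made to leave, with $Y(v,0)=Y(v)$ if $j=K$. Define the gross, direct and continuation effects

$$
\tau(v)=\mathbb E[Y(v)-Y(v_{j-1},0)],\quad \Delta(v)=\mathbb E[Y(v,0)-Y(v_{j-1},0)],\quad c(v)=\tau(v)-\Delta(v).
$$

Let $\pi(v)$ be the $r_j$-density of $M_j(v_{j-1})$ at $m_j$. As in the binary case, the covariance term is the residual $\eta(v)=c(v)-\int\pi(v,m)\tau(v,m)\,r_{j+1}(dm\mid v)$. With $\Pi_k(v)=\prod_{j=1}^k\pi(v_j)$, set

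$$
\theta_k=\int\{\Pi_k(v)\Delta(v_k)+\Pi_{k-1}(v)\eta(v_{k-1})\}\,dR(v).
$$

This quantity does not depend on the choice of reference kernels, and it is Opacic's MPSE when the transitions are binary. Substituting for $\eta$ gives

$$
\theta_k=T_{k-1}-T_k,\qquad T_\ell=\int\Pi_\ell(v)\,c(v_\ell)\,dR(v),\qquad T_K=0. \tag{1}
$$

Since $T_0=\tau_0-\Delta_0$, we have $\tau_0=\Delta_0+\sum_{k=1}^K\theta_k$. The direct effect involves $M_1$ only through $I_1$, so it is already covered by the binary theory.

### 2.3 Identification

Define a law $Q$ by drawing $V\sim R$, drawing $X$ independently, and then drawing each $Z_{i+1}$ from its $P$-law given $\overline Z_i$ and $\overline M_i=V_i$. Under $Q$, functions of the mediators are evaluated at $V$. Write $\|\cdot\|$ for the $L_2(Q)$ norm.

Fix $0\le\ell\le K-1$, and put

$$
\mu=\mathbb E[Y\mid H_{\ell+1},M_{\ell+1}=0],\qquad y_j=p_j\ \ (1\le j\le\ell),\qquad y_{\ell+1}=\mathbb E[Y\mid H_{\ell+1}]-\mu .
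$$

The iterated regressions and their averages are

$$
g_{ij}=\mathbb E_Q[y_j\mid\overline Z_i,V]\quad(0\le i<j\le\ell+1),\qquad f_j=\mathbb E_Q[y_j\mid V].
$$

Under consistency and sequential ignorability, the g-formula (Robins, 1986) identifies $\pi(v_j)$ as $f_j(v)$ and $c(v_\ell)$ as $f_{\ell+1}(v)$. Hence

$$
T_\ell=\int f_1\cdots f_{\ell+1}\,dR. \tag{2}
$$

The results below concern the observed-data functional defined by (1) and (2), and use no further causal assumption.

## 3 Estimation

Suppose that fits $\hat p_i,\hat g_{ij},\hat\mu$ have been obtained from independent data. I treat them as fixed. Each $\hat p_i$ is a conditional density with values in $[1/B,B]$, and the fitted regressions are bounded by $2B$. The fits have *error radii* $(\epsilon_i,\delta_i)_{i=0}^{\ell+1}$ if

$$
\|\hat p_i-p_i\|\le\epsilon_i,\qquad \|\hat g_{ij}-g_{ij}\|\le\delta_i\ \ (i<j),\qquad\|\hat\mu-\mu\|\le\delta_{\ell+1}.
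$$

When the target is $\theta_k$, these bounds apply to the fits for both terms in (1). Put

$$
\beta=\sum_i\epsilon_i\delta_i,\qquad\epsilon=\max_i\epsilon_i,\qquad\delta=\max_i\delta_i.
$$

Unless otherwise indicated, constants in $\lesssim$ and $\asymp$ depend only on $K$ and $B$.

I first construct a signal for each factor in (2). For a function $F$ of the covariates and the pathway, define

$$
W_{-1}F=\int F\,dR,\qquad W_iF=\frac{I_i}{\prod_{s=0}^i\hat p_s(M_s\mid H_s)}\int F\,dR(v\mid v_i=\overline M_i).
$$

For a bounded function $h$ of the pathway, let

$$
\mathcal A_j^a(h)=\sum_{i=0}^{a-1}(W_{i-1}-W_i)(h\hat g_{ij}),\qquad \hat U=(Y-\hat\mu)\Big\{1-\frac{1-I_{\ell+1}}{\hat p_{\ell+1}(0\mid H_{\ell+1})}\Big\}.
$$

The doubly robust signals for $\int hf_j\,dR$ are

$$
S_j(h)=\mathcal A_j^j(h)+W_j(h\hat p_j)\quad(j\le\ell),\qquad S_{\ell+1}(h)=\mathcal A_{\ell+1}^{\ell+1}(h)+\hat U\,W_\ell h.
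$$

A star on a signal indicates evaluation at the true nuisance functions. Let $F_j=\prod_{i\ne j}f_i$.

**Theorem 3.1.** *In the nonparametric model, the efficient influence functions are*

$$
\mathbb{IF}(T_\ell)=\sum_{j=1}^{\ell+1}S_j^*(F_j)-(\ell+1)T_\ell,\qquad\mathbb{IF}(\theta_k)=\mathbb{IF}(T_{k-1})-\mathbb{IF}(T_k).
$$

This result suggests a one-step estimator $\check T_\ell$. Split the sample in half. On one half, compute $\hat f_j(v)$ as the average of $\hat g_{0j}(X,v)$, and let $\hat F_j=\prod_{i\ne j}\hat f_i$. On the other half, evaluate

$$
\sum_jS_j(\hat F_j)-\ell\int\hat f_1\cdots\hat f_{\ell+1}\,dR. \tag{3}
$$

Exchange the halves and average over all units. The bias of $\check T_\ell$ contains products of two regression errors, which the condition $\beta=o(n^{-1/2})$ does not control.

To remove these products, I multiply signals from different individuals. Set $\hat g_{aa}=\hat p_a$ and $g_{aa}=p_a$. Define the signals truncated at stage $a$, and the corresponding residuals, by

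$$
S_j^a(h)=\mathcal A_j^a(h)+W_{a-1}(h\hat g_{aj})\quad(1\le a\le\min(j,\ell)),
$$

$$
\Gamma_a=S_a-S_a^a\quad(1\le a\le\ell),\qquad\Gamma_{\ell+1}=S_{\ell+1}.
$$

The rarity of a pathway and the overall *rarity index* are

$$
\kappa(v)=\prod_{j=1}^{\ell-1}\Big(1+\frac1{n\rho(v_j)}\Big)-1,\qquad\Omega(t)=\int\min\{t,\kappa(v)\}\,dR(v), \tag{4}
$$

where $1/0=\infty$ and an empty product equals one.

Fix $t>0$ and let $G=\{\kappa<t\}$. On $G$, all initial segments of level at most $\ell-1$ are atoms. Therefore

$$
S_j^a(1_Gh)=\int_Gh(v)\,s_j^a(O,v)\,dR(v).
$$

Here $s_j^a$ is obtained from the formula for $S_j^a$ by replacing $W_{-1}(hF)$ with $F$, and $W_i(hF)$ with $F\,\mathbb I\{\overline M_i=v_i\}/\{\rho(v_i)\hat p_0\cdots\hat p_i\}$.

The proposed estimator $\hat T_\ell$ is the average, over all ordered $(\ell+1)$-tuples of distinct units, of

$$
\sum_{a=1}^{\ell+1}\Phi_a,\qquad\Phi_a(O_1,\dots,O_{\ell+1})=\Gamma_a\Big(1_G\prod_{j\ne a}s_j^{\min(j,a)}(O_j,\cdot)\Big), \tag{5}
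$$

where $\Gamma_a$ is evaluated at $O_a$. Set $\hat\theta_k=\hat T_{k-1}-\hat T_k$ and $\check\theta_k=\check T_{k-1}-\check T_k$, estimating $T_K$ by zero. **In statements about $\theta_k$, I take $\ell=\min(k,K-1)$.**

**Proposition 3.2.** *Under Assumption 1, for every $t>0$,*

$$
\mathbb E\big|\hat\theta_k-\theta_k-\mathbb P_n\mathbb{IF}(\theta_k)\big|\lesssim\beta+\frac{\Omega(t)}t+\sqrt{\frac{\Omega(t)}n}+\frac{\epsilon+\delta}{\sqrt n}+\frac1n, \tag{6}
$$

$$
\mathbb E\big|\check\theta_k-\theta_k-\mathbb P_n\mathbb{IF}(\theta_k)\big|\lesssim\beta+\delta_0^2+\frac{\epsilon+\delta}{\sqrt n}+\frac1n. \tag{7}
$$

Let $\mathcal P(R)$ be the class of all pairs consisting of a law that satisfies Assumption 1 and a set of fits with given error radii. An estimator may use the sample, the fits, $R$ and the radii. Both $R$ and the radii may depend on $n$. Call an estimator $\tilde\theta_k$ *efficient over a class* if, uniformly over that class,

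$$
\sqrt n\{\tilde\theta_k-\theta_k-\mathbb P_n\mathbb{IF}(\theta_k)\}\to0\quad\text{in probability.}
$$

**Theorem 3.3 (Semiparametric efficiency).** *For any sequence of reference laws $R$, the following are equivalent.*

1. *$\Omega(\sqrt n)\to0$.*
2. *The estimator $\hat\theta_k$ with $t=\sqrt n$ is efficient over $\mathcal P(R)$ whenever the radii tend to zero and $\sum_i\epsilon_i\delta_i=o(n^{-1/2})$.*
3. *Some estimator is efficient over $\mathcal P(R)$ whenever the propensity scores are known $(\epsilon=0)$ and $\delta\to0$.*

For binary transitions, $\rho\equiv1$ and $\Omega(\sqrt n)=O(1/n)$. The $g_{ij}$ are then Opacic's mediator regressions and differences of his outcome regressions. Thus Theorem 3.3 gives efficiency under the hypothesis of his Theorem 3.2, read as including the products for $\tau_k$ that its proof uses.

The next theorem quantifies the loss when there are too many pathways. Take common radii $\epsilon_i=\epsilon$ and $\delta_i=\delta$ in $[0,1]$. For integers $1\le N_1\le\dots\le N_{\ell-1}$, let $\mathcal P_N$ be the union of the classes $\mathcal P(R)$ over all $R$ having at most $N_j$ pathways at each level $j\le\ell-1$. Later transitions are unrestricted. Define

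$$
D=\max_{J\subseteq\{1,\dots,\ell-1\}}\Big(\prod_{j\in J}N_j\Big)^{1/(|J|+1)}.
$$

**Theorem 3.4 (Minimax rate).** *We have*

$$
\inf_{\tilde\theta_k}\sup_{\mathcal P_N}\mathbb E|\tilde\theta_k-\theta_k|\asymp\frac1{\sqrt n}+\epsilon\delta+\min\Big\{\delta^2,\frac Dn\Big\}.
$$

*The rate is attained by $\hat\theta_k$ with $t=D$ if $D/n\le\delta^2$, and by $\check\theta_k$ otherwise. If $\epsilon,\delta\to0$, an efficient estimator over $\mathcal P_N$ exists if and only if*

$$
\epsilon\delta+\min\{\delta^2,D/n\}=o(n^{-1/2}).
$$

*If $\ell\ge2$ and $R$ is a fixed law with $w_0=R\{\rho(v_{\ell-1})=0\}>0$, the same statements hold over $\mathcal P(R)$ with $D=\infty$ and with constants that also depend on $w_0$.*

To see where $D$ comes from, take $\ell=3$, with $N$ colleges and binary later transitions. A college's contribution to $T_3$ multiplies three quantities specific to its entrants: two progression probabilities and a continuation effect. In the least favorable case, each student is informative about only one of them. If the colleges share a fraction $w$ of the population, the expected number of informative triples is of order $N(nw/N)^3$. This is small until $w$ reaches $N^{2/3}/n=D/n$, so a contribution of that size cannot be detected.

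In practice the fits can be obtained by cross-fitting with a fixed number of folds (Chernozhukov et al., 2018). Proposition 3.2 then applies conditionally within each fold, and replacing $n$ by the fold size changes $\Omega(\sqrt n)$ by at most a constant factor. If $Y$ is bounded, so is the influence function. An efficient estimator is then asymptotically normal after standardization, provided the efficiency bound stays away from zero.

## 4 Examples

For $\theta_1$, the index $\Omega$ is zero, so the product condition suffices for mediators of any kind. Now let $\ell\ge2$.

**Equally common pathways.** Suppose there are $N$ pathways at level $\ell-1$, each with mass of order $1/N$. Then $\kappa$ is at least of order $N/n$, and it tends to zero if $N/n$ does. The product condition suffices exactly when $N=o(n)$.

**Arbitrary frequencies.** If $N_1=\dots=N_{\ell-1}=N$, then $D=N^{1-1/\ell}$. The product condition suffices for all frequencies exactly when

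$$
N=o\big(n^{\ell/(2\ell-2)}\big).
$$

With the three mediators of Opacic's application, $\theta_2$ and $\theta_3$ therefore tolerate $o(n)$ colleges. If a fourth mediator is added, the limit for $\theta_3$ and $\theta_4$ is $o(n^{3/4})$.

**Power laws.** Suppose college $h=1,2,\dots$ has mass of order $h^{-s}$, with $s>1$, and later transitions are binary. Define $h_*$ by $nh_*^{-s}=n^{-1/(2\ell-2)}$. The colleges beyond $h_*$ contribute order $\sqrt n\,h_*^{1-s}$ to $\Omega(\sqrt n)$, and each earlier college contributes at most order $\sqrt n\,h_*^{-s}$. The product condition thus suffices exactly when $s>2-1/\ell$.

**Continuous transitions.** If $M_1,\dots,M_{\ell-1}$ have fixed finite distributions, the product condition suffices even when all later mediators are continuous. If one of the earlier mediators has a continuous component, efficiency under common radii requires $\delta=o(n^{-1/4})$ as well, and the two conditions together suffice.

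## 5 Conclusion

The efficiency theory for binary educational transitions extends to categorical and continuous ones precisely when $\Omega(\sqrt n)\to0$. This index depends only on the sample size and the reference frequencies, so it can guide the coding of transitions before outcomes are examined.

Two limits of the analysis should be kept in mind. The lower bounds concern estimators that know only the accuracy of their nuisance fits, and further structure, such as smoothness across pathways, may permit faster rates. In addition, the upper bounds require pathway frequencies to be known within a constant factor. I do not treat the case in which even the order of magnitude of rare frequencies must be learned from the sample.

# Supplemental Materials

## A Proofs of the upper bounds

### A.1 Moments of the signals

**Lemma A.1.** *Let $h$ be a bounded function of the pathway.*

*(a) If $S$ is any of $S_j,S_j^a,\Gamma_a$, then*

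$$
\mathbb E S(h)^2\lesssim\|h\|^2,\qquad\mathbb E\{S(h)-S^*(h)\}^2\lesssim\|h\|_\infty^2(\epsilon+\delta)^2.
$$

*(b) There are functions $b_j,b_j^a,e_j^a$ of the pathway, bounded by a constant, such that, for $a\le\ell$,*

$$
\mathbb ES_j(h)=\int h(f_j+b_j)\,dR,\quad\mathbb ES_j^a(h)=\int h(f_j+e_j^a+b_j^a)\,dR,\quad\mathbb E\Gamma_a(h)=-\int he_a^a\,dR.
$$

*Each function $b$ satisfies $\int|b|\,dR\lesssim\beta$ and $\|b\|\lesssim\epsilon$. Also $\|e_a^a\|\lesssim\epsilon_a$, and $\|e_j^a\|\lesssim\delta_a$ for $j>a$.*

I call the function multiplying $h$ in (b) the *mean density* of the signal.

*Proof.* Let $L_i=\prod_{s=0}^ip_s/\hat p_s$ and $L_{-1}=1$. On $\{I_i=1\}$, the $P$-law of $(\overline Z_{i+1},\overline M_i)$ has density $p_0\cdots p_i$ relative to the $Q$-law of $(\overline Z_{i+1},V_i)$. Under $Q$, the rest of $V$ is independent of $\overline Z_{i+1}$ given $V_i$. Hence, for $F=F(\overline Z_{i+1},v)$,

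$$
\mathbb EW_iF=\mathbb E_Q[L_iF],\qquad\mathbb E(W_iF)^2\lesssim\|F\|^2, \tag{8}
$$

where the inequality follows from Jensen's inequality.

Write $q=p_{\ell+1}(0\mid H_{\ell+1})$, and define $\hat q$ likewise. Both densities integrate to one, so $\|\hat q-q\|\le\epsilon_{\ell+1}$. On $\{I_\ell=1\}$,

$$
\mathbb E[\hat U^2\mid H_{\ell+1}]\lesssim1,\qquad\mathbb E[(\hat U-U^*)^2\mid H_{\ell+1}]\lesssim(\hat\mu-\mu)^2+(\hat q-q)^2.
$$

Moreover, $W_i^*F=W_i(F/L_i)$ and $\|1-1/L_i\|\lesssim\epsilon$. Applying these facts and (8) term by term proves (a).

For (b), define

$$
b_j^a=\sum_{i<a}\mathbb E_Q[(L_{i-1}-L_i)(\hat g_{ij}-g_{ij})\mid V],\qquad e_j^a=\mathbb E_Q[L_{a-1}(\hat g_{aj}-g_{aj})\mid V].
$$

Since $L_{i-1}-L_i$ is a function of $(\overline Z_i,V)$, we may replace $g_{ij}$ by $y_j$ in $\mathbb E_Q[(L_{i-1}-L_i)hg_{ij}]$. The sum over $i$ then telescopes, and (8) gives

$$
\mathbb E\mathcal A_j^a(h)=\mathbb E_Q[(1-L_{a-1})hy_j]+\int hb_j^a\,dR.
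$$

The remaining terms satisfy

$$
\mathbb EW_{a-1}(h\hat g_{aj})=\mathbb E_Q[L_{a-1}hy_j]+\int he_j^a\,dR,\qquad\mathbb EW_j(h\hat p_j)=\mathbb E_Q[L_{j-1}hy_j],
$$

$$
\mathbb E[\hat U\mid H_{\ell+1}]=y_{\ell+1}+(1-q/\hat q)(\mu-\hat\mu).
$$

The three identities follow, with $b_j=b_j^j$ for $j\le\ell$ and

$$
b_{\ell+1}=b_{\ell+1}^{\ell+1}+\mathbb E_Q[L_\ell(1-q/\hat q)(\mu-\hat\mu)\mid V].
$$

Finally, $|L_{i-1}-L_i|\lesssim|\hat p_i-p_i|$. The norm bounds now follow from the Cauchy–Schwarz and Jensen inequalities. ∎

### A.2 The influence function and the one-step estimator (Theorem 3.1 and (7))

Take any fixed functions $\hat f_j$ bounded by $2B$. By Lemma A.1(b), the mean of (3) is

$$
\int\Big\{\prod_j\hat f_j+\sum_j\hat F_j(f_j-\hat f_j)\Big\}dR+O(\beta)=T_\ell+O\Big(\beta+\sum_j\|\hat f_j-f_j\|^2\Big). \tag{9}
$$

The equality is Taylor's formula for a product of bounded factors.

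To prove Theorem 3.1, let $dP_s=(1+s\phi)\,dP$, with $\phi$ bounded and of mean zero. Every conditional law under $P_s$ has density $1+O(s)$, uniformly, relative to its counterpart under $P$. All nuisance functions and all $f_j$ therefore change by $O(s)$. Apply (9) under $P_s$, with $B$ enlarged and with the functions of $P$ as fits. This gives

$$
T_\ell(P_s)-T_\ell(P)=s\,\mathbb E[\phi\,\mathbb{IF}(T_\ell)]+O(s^2).
$$

Such scores are dense in the mean-zero subspace of $L_2(P)$, which proves the theorem.

For (7), the independence of $X$ and $V$ under $Q$ gives $\mathbb E\|\hat f_j-f_j\|^2\lesssim\delta_0^2+1/n$. Condition on the half used to compute the $\hat f_j$. Equation (9) bounds the bias. By Lemma A.1(a), the difference between (3) and $\mathbb{IF}(T_\ell)$ has conditional variance $\lesssim(\epsilon+\delta)^2+\sum_j\|\hat f_j-f_j\|^2$. Averaging over the other half, taking expectations, and combining the halves proves (7). ∎

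### A.3 The U-statistic (inequality (6))

Since $\kappa$ increases with $\ell$, it suffices to prove the bound for $\hat T_\ell$. By (4),

$$
R(G^c)\le\Omega(t)/t,\qquad\int_G\kappa\,dR\le\Omega(t). \tag{10}
$$

Each $\Phi_a$ is multilinear in the signals of independent units. Integrating out a unit therefore replaces its signal by the corresponding mean density. I bound the constant, linear and higher-order terms of the Hoeffding (1948) decomposition in turn.

*Constant term.* Put $\tilde f_j=f_j+e_j^j$. Discarding the functions $b$ costs $O(\beta)$. Thus, for $a\le\ell$,

$$
\mathbb E\Phi_a=\int_G\Big(\prod_{j<a}\tilde f_j\Big)(f_a-\tilde f_a)\prod_{j>a}(f_j+e_j^a)\,dR+O(\beta).
$$

Since $\|f_a-\tilde f_a\|\lesssim\epsilon_a$ and $\|e_j^a\|\lesssim\delta_a$ for $j>a$, discarding these $e_j^a$ costs $O(\epsilon_a\delta_a)$. Similarly,

$$
\mathbb E\Phi_{\ell+1}=\int_G\tilde f_1\cdots\tilde f_\ell f_{\ell+1}\,dR+O(\beta).
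$$

The resulting integrals telescope to $\int_Gf_1\cdots f_{\ell+1}\,dR$. Hence

$$
|\mathbb E\hat T_\ell-T_\ell|\lesssim\beta+R(G^c). \tag{11}
$$

*Linear term.* This is $(\mathbb P_n-P)\varphi$, where $\varphi(o)=\sum_{a,j}\mathbb E[\Phi_a\mid O_j=o]$. Put $u=\epsilon+\delta+R(G^c)^{1/2}$. The mean densities of $S_j^a$ and $S_j$ are bounded and lie within $O(\epsilon+\delta)$ of $f_j$ in norm. By Lemma A.1(a), up to errors of order $u$ in $L_2(P)$,

$$
\mathbb E[\Phi_a\mid O_j]=\begin{cases}\Gamma_a(F_a),&j=a,\\ S_j^j(F_j),&j\le\ell,\ a=\ell+1,\\ 0,&j\ne a,\ a\le\ell.\end{cases}
$$

In the last case, the function to which the signal is applied contains the factor $e_a^a$, whose norm is $O(\epsilon)$. The displayed terms sum to $\sum_jS_j(F_j)$, which is within $O(u)$ of $\sum_jS_j^*(F_j)$. Therefore

$$
\mathbb E\big|(\mathbb P_n-P)\varphi-\mathbb P_n\mathbb{IF}(T_\ell)\big|\lesssim\frac u{\sqrt n}\le\frac{\epsilon+\delta}{\sqrt n}+R(G^c)+\frac1n. \tag{12}
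$$

*Higher-order terms.* Fix $a$ and a set $\mathcal J$ of at least two arguments. The corresponding degenerate U-statistic has second moment

$$
\lesssim n^{-|\mathcal J|}\,\mathbb E\big(\mathbb E[\Phi_a\mid O_j,\ j\in\mathcal J]\big)^2. \tag{13}
$$

Because $P(\overline M_i=v_i)\lesssim\rho(v_i)$ and $\rho(v_i)$ decreases in $i$, we have, on $G$,

$$
\mathbb E\,s_j^{\min(j,a)}(O,v)^2\lesssim1/\rho(v_{\min(j,a)-1}).
$$

List the $\ell$ indices $j\ne a$ in increasing order. The $i$th satisfies $\min(j,a)\le i$, so its factor has second moment $\lesssim1/\rho(v_{i-1})$. In this way the factors are assigned distinct levels in $\{0,\dots,\ell-1\}$.

Let $j^*=a$ if $a\in\mathcal J$, and otherwise choose any $j^*\in\mathcal J$. The conditional expectation in (13) is a signal of $O_{j^*}$, applied to the product of $1_G$, bounded mean densities, and the factors $s_j^{\min(j,a)}(O_j,\cdot)$ for $j\in\mathcal J\setminus\{j^*\}$. Apply Lemma A.1(a) conditionally on these other units, and then use their independence. For some nonempty $J\subseteq\{0,\dots,\ell-1\}$ of size $|\mathcal J|-1$, the quantity (13) is

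$$
\lesssim\frac1n\int_G\prod_{i\in J}\frac1{n\rho(v_i)}\,dR\le\frac1n\int_G\Big(\kappa+\frac1n\Big)dR, \tag{14}
$$

since $\rho(v_0)=1$. Combining (10)–(14) proves (6). ∎

### A.4 Sufficiency in Theorems 3.3 and 3.4

Taking $t=\sqrt n$ in (6) proves that statement 1 of Theorem 3.3 implies statement 2. Statement 2 immediately implies statement 3.

For Theorem 3.4, I show that $\Omega(D)\lesssim D^2/n$. The pathways with $n\rho(v_j)<D/N_j$ for some $j\le\ell-1$ have total mass at most $\ell D/n$. They contribute at most $\ell D^2/n$ to $\Omega(D)$.

On the remaining pathways, expand $\kappa$ as a sum of products over nonempty $J\subseteq\{1,\dots,\ell-1\}$, and choose $i\in J$. Since $\int\{n\rho(v_i)\}^{-1}dR\le N_i/n$, the integral of the term indexed by $J$ is at most

$$
\frac{N_i}n\prod_{j\in J\setminus\{i\}}\frac{N_j}D\le\frac{D^2}n.
$$

Both terms involving $\Omega$ in (6) are therefore $O(D/n)$ when $t=D$. Together with (7) and $\mathbb E\,\mathbb{IF}(\theta_k)^2\lesssim1$, this proves all upper bounds and sufficiency claims in Theorem 3.4. ∎

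## B Proofs of the lower bounds

### B.1 Information on a tree

Consider a finite rooted tree. Each edge $e$ has a sign $\xi_e$, an amplitude $\alpha_e\in[0,1]$ and a weight $\omega_e\ge0$, with $\sum_e\omega_e\le1$. Suppose an observation from $P_\xi$ can be generated in three steps:

1. Choose the label $e$ with probability $\omega_e$, and no label with the remaining probability.
2. Given the label $e$, draw a $\pm1$ variable with mean $\alpha_e\xi_e$.
3. Generate $O$ from the label and the draw, if any, by a kernel that does not depend on $\xi$.

For $\sigma=\pm1$, define a prior $\Lambda_\sigma$ as follows. The signs on nonterminal edges are independent and uniform. The terminal signs are chosen so that the product along each root-to-leaf path is $\sigma$. Put

$$
\mathcal I=\sum_{\text{root-to-leaf paths}}\ \prod_{e\in\text{path}}n\omega_e\alpha_e^2.
$$

The next lemma is a sampling version of the subadditivity inequality of Evans et al. (2000) and Abbe and Boix (2018). I include a proof for completeness.

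**Lemma B.1.** *The total variation distance between the two mixtures $\int P_\xi^n\,d\Lambda_{\pm1}(\xi)$ is at most $\sqrt{\mathcal I}$.*

*Proof.* Make $\sigma$ uniform, and reveal all labels and draws. The distance is at most $\mathbb E|\mathbb E[\sigma\mid\text{data}]|$. Condition on the labels, and let $n_e$ count the label $e$.

Define the information about a uniform sign as the second moment of its posterior mean. One draw on $e$ has information $\alpha_e^2$ about $\xi_e$, and its posterior mean has a symmetric law. The following two operations preserve this symmetry.

First, suppose two data sets are independent given a sign, and that their posterior means $x,y$ have symmetric laws. Their joint law has density $1+xy$ relative to the product of their marginals, and the joint posterior mean is $(x+y)/(1+xy)$. The joint information is thus the expectation of $(x+y)^2/(1+xy)$ under the product law. Averaging over the sign of $y$ turns the integrand into

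$$
\frac{x^2+y^2-2x^2y^2}{1-x^2y^2}\le x^2+y^2,
$$

with the left side read as one when $|xy|=1$. Information is therefore subadditive.

Second, for two independent pairs of a sign and its data, the posterior mean of the product of the signs is the product of the posterior means. Information then multiplies.

Given the sign at the root, the branches leaving it are independent. Within a branch that starts with a nonterminal edge $e$, the signs $\xi_e$ and $\sigma\xi_e$ are independent and uniform, and the latter is the root sign of the subtree below $e$. Induction on the tree bounds the information about $\sigma$ by $\sum_{\text{paths}}\prod_en_e\alpha_e^2$. For distinct multinomial counts, $\mathbb E\prod_en_e\le\prod_en\omega_e$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma B.2.** *Suppose all $P_\xi$ belong to the class under study, with a common $R$ and common fits, and that $\mathcal I\le1/16$. Suppose that under $\Lambda_\sigma$, $\theta_k(P_\xi)$ has mean $\sigma d$ and variance at most $d^2/400$.*

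*(a) The minimax risk is at least $|d|/8$.*

*(b) Suppose also that the fits are the nuisance functions of a law $P_\circ$ with the same distribution of $X$ as every $P_\xi$. Let $\mathbb{IF}_\circ$ be the influence function of $\theta_k$ at $P_\circ$, and suppose that $P_\xi\mathbb{IF}_\circ$ has prior mean zero and variance at most $d^2/400$. If, along a subsequence, the radii tend to zero and $\sqrt n|d|$ stays away from zero, then no estimator is efficient over the class.*

*Proof.* Assume $d\neq0$. By Lemma B.1, any guess of a uniform $\sigma$ errs with probability at least $3/8$. By Chebyshev's inequality, $|\theta_k-\sigma d|\le|d|/4$ except with probability $1/25$. Guessing $\sigma$ by the sign of $\tilde\theta_k/d$ shows that $|\tilde\theta_k-\theta_k|\ge|d|/2$ with probability at least $3/8-1/25>1/4$. This proves (a).

In (b), the functions $f_j$ of $P_\circ$ and $P_\xi$ differ by at most $\delta$ in norm. By Lemma A.1(a), the difference between their influence functions has $P_\xi$-variance tending to zero uniformly. An efficient estimator would therefore satisfy

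$$
\tilde\theta_k-\mathbb P_n\mathbb{IF}_\circ=\theta_k(P_\xi)-P_\xi\mathbb{IF}_\circ+o_p(n^{-1/2})
$$

uniformly in $\xi$. The left side is a statistic. Its sign would determine $\sigma$ with error probability at most $2/25+o(1)$, a contradiction. ∎

### B.2 Least favorable laws

In every construction below, $p_{\ell+1}\equiv1/2$ and $Y\in\{-1,1\}$. Moreover,

$$
\mathbb E[Y\mid H_K,M_K]=I_\ell(2I_{\ell+1}-1)\,\lambda(H_\ell)
$$

for a function $\lambda$ with $|\lambda|\le1$. Unspecified covariates are constant, and unspecified densities $p_j$ equal $1/2$.

It follows that $\mathbb E[Y\mid H_{\ell+1}]=0$ and that, on $\{I_\ell=1\}$, $y_{\ell+1}=-\mu=\lambda$. For $\ell\ge1$, all outcome regressions belonging to $T_{\ell-1}$ vanish. Thus $\theta_k=-T_\ell$ if $k<K$, and $\theta_K=T_\ell$.

Each base law $P_\circ$ has $\lambda=0$ and $f_1=\dots=f_\ell=1/2$. Put $\tilde Y=YI_\ell(2I_{\ell+1}-1)$. At $P_\circ$,

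$$
\mathbb{IF}_\circ(T_\ell)=2^{-\ell}\,\tilde Y/(p_0^\circ\cdots p_\ell^\circ). \tag{15}
$$

The function $\mathbb{IF}_\circ(T_{\ell-1})$ is $Y$ times a function of $H_{\ell+1}$, so it has mean zero under every law considered. It therefore suffices to check Lemma B.2 for $T_\ell$.

*The pathway construction.* Let $\ell\ge2$. At each level $1\le j\le\ell-1$, choose a finite partition of the pathways that depends only on $v_j$ and refines the preceding partition. Ignore null cells, and regard cells at different levels as distinct.

Declare some cells *active*, in such a way that all descendants of an active cell are active. Let $w$ be the mass of their union, and let $\bar\rho$ be the largest mass of an active cell.

Form a tree by joining each active cell $C$ to its parent if the parent is active, and to the root otherwise. This edge has sign $\xi_C$ and amplitude $\alpha$. To each active cell $C$ at level $\ell-1$, attach a terminal edge with sign $\xi_C'$ and amplitude $\alpha_C'\le\alpha$.

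Under $P_\circ$, let $X$ be uniform on $\{1,\dots,\ell\}$. For $2\le j\le\ell$, a unit reaching transition $j$ receives an independent uniform sign $Z_j$, and

$$
p_j(m\mid H_j)=(2+Z_j)/4\qquad(m\ne0).
$$

The law $P_\xi$ differs from $P_\circ$ in two ways:

- If $X=j<\ell$ and $\overline M_j$ lies in an active level-$j$ cell $C$, then $Z_{j+1}$ has mean $\alpha\xi_C$.
- If $X=\ell$ and $\overline M_{\ell-1}$ lies in an active level-$(\ell-1)$ cell $C$, then $\lambda=\alpha_C'\xi_C'$.

These events, with $I_\ell=1$ added to the second, serve as labels. They are disjoint, and their probabilities are at most $R(C)$ and do not depend on $\xi$. The draws are $Z_{j+1}$ and $\tilde Y$, respectively. Given the label and the draw, the law of $O$ does not depend on $\xi$, so Lemma B.1 applies.

Use the nuisance functions of $P_\circ$ as fits. The propensities are then exact. Each regression is wrong by at most $\alpha$, and only on pathways in active cells, so all regression errors are at most $\alpha\sqrt w$.

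In the next two displays, sums run over active cells $C$ at level $\ell-1$, and products run over the active ancestors $C^+$ of $C$, including $C$ itself. We have

$$
\mathcal I\le\sum_CnR(C)\,\alpha_C'^2\prod_{C^+}nR(C^+)\,\alpha^2. \tag{16}
$$

On an active level-$j$ cell $C$, $f_{j+1}=\frac12\{1+\alpha\xi_C/(2\ell)\}$. On an active cell at level $\ell-1$, $f_{\ell+1}=\alpha_C'\xi_C'/\ell$, and elsewhere $f_{\ell+1}=0$. Since $\xi_C'=\sigma\prod_{C^+}\xi_{C^+}$,

$$
T_\ell(P_\xi)=\frac\sigma{2^\ell\ell}\sum_CR(C)\,\alpha_C'\prod_{C^+}\Big(\xi_{C^+}+\frac\alpha{2\ell}\Big). \tag{17}
$$

By (15) and (8), $P_\xi\mathbb{IF}_\circ(T_\ell)=2^{-\ell}\int f_{\ell+1}\,dR$. This is (17) with the terms $\alpha/(2\ell)$ deleted, so it has prior mean zero.

Both quantities are sums of independent contributions from the branches at the root. Each contribution is bounded by a constant times $\alpha$ times the mass of its branch. Consequently, if $\alpha=1$ or if only cells at level $\ell-1$ are active,

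$$
|d|\gtrsim\alpha\sum_CR(C)\,\alpha_C',\qquad\text{both prior variances are }\lesssim\alpha^2w\bar\rho. \tag{18}
$$

### B.3 Necessity in Theorem 3.3

Suppose $\Omega(\sqrt n)\ge2c>0$ along a subsequence. Then $\ell\ge2$.

Along increasingly fine finite partitions that separate points, the mass of the cell containing $v_j$ decreases to $\rho(v_j)$. By monotone convergence, for each $n$ we can choose the partitions so that $\Omega(\sqrt n)\ge c$ when cell masses replace $\rho$ in (4). For the rest of this proof, $\kappa$ is computed from these masses.

Let $\nu_j(v)$ be $n$ times the mass of the level-$j$ cell containing $v$. Write $\nu=\nu_{\ell-1}$ and $x_n=\int\min(1,1/\nu)\,dR$. After passing to a further subsequence, one of two cases holds.

*Case 1: $x_n\ge x_0>0$.* Activate only the level-$(\ell-1)$ cells with $\nu\le2/x_0$. The other cells contribute at most $x_0/2$ to $x_n$, so $w\ge x_0/2$. Choose

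$$
\alpha_C'=\alpha=\{x_0/(32n)\}^{1/4}.
$$

By (16), $\mathcal I\le(2/x_0)n\alpha^4=1/16$. By (18), $\sqrt n|d|$ stays away from zero and the prior variances are $o(1/n)$. The regression errors are at most $\alpha\to0$.

*Case 2: $x_n\to0$.* Activate every cell of mass at most $1/n$. The union of the active cells is $\{\nu\le1\}$, so $w\le x_n\to0$.

Where $\nu>1$, we have $\kappa\le2^\ell/\nu$, and this region contributes at most $2^\ell x_n$ to the index. Where $\nu\le1$, we have $\kappa\le2^\ell\kappa^*$, with $\kappa^*=\prod_{j:\nu_j\le1}\nu_j^{-1}$. Hence

$$
\Omega^*=\int_{\{\nu\le1\}}\min(\sqrt n,\kappa^*)\,dR
$$

stays away from zero for large $n$. Choose

$$
\alpha=1,\qquad\alpha_C'=\gamma\min(1,\kappa^*/\sqrt n),\qquad\gamma=\tfrac14\min\{1,(\Omega^*)^{-1/2}\}.
$$

Since $\min(1,z)^2\le z\min(1,z)$ for $z\ge0$, inequality (16) gives

$$
\mathcal I\le n\gamma^2\int_{\{\nu\le1\}}\frac{\min(1,\kappa^*/\sqrt n)^2}{\kappa^*}\,dR\le\gamma^2\Omega^*\le\frac1{16}.
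$$

By (18), $\sqrt n|d|\gtrsim\gamma\Omega^*$, which stays away from zero. The prior variances are $O(w/n)=o(1/n)$, and the regression errors are at most $\sqrt w\to0$.

In either case, Lemma B.2(b) applies with $\epsilon=0$ and a sequence $\delta\to0$. Statement 3 therefore fails, which completes the proof of Theorem 3.3. ∎

### B.4 Necessity in Theorem 3.4

*The term $n^{-1/2}$.* Let $X$ be a sign with mean $\sigma/(4\sqrt n)$, and let $\lambda=X$. The two laws have the same nuisance functions, which I use as fits. They correspond to a tree with one edge and $\mathcal I=1/16$. Since $T_\ell=2^{-\ell}\mathbb EX$, Lemma B.2(a) gives the bound.

*The term $\epsilon\delta$.* I use a random-sign construction of the kind in Robins et al. (2009). Assume $\epsilon\delta>0$, and put $a=\epsilon/2$ and $b=\delta/2$. Let $X$ be uniform on $\{1,\dots,N_X\}$, with

$$
p_0(1\mid x)=\frac{1+a\xi_x}2,\qquad\lambda(x)=\frac{b\xi_x'}{1+a\xi_x},\qquad\xi_x'=\sigma\xi_x.
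$$

The base law has $p_0=1/2$ and $\lambda=0$, and its nuisance functions lie within the required radii. The likelihood ratio is

$$
\frac{dP_\xi}{dP_\circ}=\tfrac12\{1+\epsilon\xi_X(2A-1)\}+\tfrac12\{1+\delta\xi_X'\tilde Y\}.
$$

This has the form required in Lemma B.1, with $N_X$ paths of two edges, weights $1/(2N_X)$, and amplitudes $\epsilon$ and $\delta$. Indeed, given a draw $z$, the two kernels have densities $1+z(2A-1)$ and $1+z\tilde Y$ relative to $P_\circ(\cdot\mid X=x)$. Hence $\mathcal I\le n^2/N_X$. Writing $\bar\xi$ for the average of the $\xi_x$,

$$
T_\ell(P_\xi)=2^{-\ell}\sigma b\,\frac{\bar\xi-a}{1-a^2},\qquad P_\xi\mathbb{IF}_\circ(T_\ell)=2^{-\ell}\sigma b\,\bar\xi.
$$

For $N_X$ sufficiently large, the information and variance conditions of Lemma B.2 hold with $|d|\asymp\epsilon\delta$.

*The term $\min(\delta^2,D/n)$.* Put $w=\min(\delta^2,D/n)/16$, and let $c_0\ge1$ be a sufficiently large constant. If $nw\le c_0$, this term is $O(1/n)$ and there is nothing to prove.

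Otherwise $D>16$. By the definition of $D$, we have $\prod_{j\in J}(N_j/D)\le D$ for every $J$, with equality for some $J$. The left side is largest for $J=\{j:N_j\ge D\}$. This set is therefore nonempty, has the form $\{s,\dots,\ell-1\}$, and satisfies $\prod_{j\in J}N_j=D^{|J|+1}$.

For $j\in J$, let $N_j'$ be the power of two in $(N_j/4,N_j/2]$. Choose $R$ to have a single pathway through level $s-1$. At each level $j\in J$, give it one pathway of mass $1-w$ and $N_j'$ pathways of mass $w/N_j'$. This is possible because $N_j'$ divides $N_{j+1}'$, and it respects the bound $N_j$. Let later transitions be binary.

Activate the pathways of mass $w/N_j'$, with all amplitudes equal to one. The regression errors are at most $\sqrt w\le\delta$. By (16),

$$
\mathcal I\le nw\prod_{j\in J}\frac{4nw}{N_j}=4^{|J|}\Big(\frac{nw}D\Big)^{|J|+1}\le\frac1{16}.
$$

Also $\bar\rho\le4w/D\le1/n$. By (18), $|d|\gtrsim w$ and the prior variances are $\lesssim w/n\le w^2/c_0$. The variance conditions of Lemma B.2 thus hold when $c_0$ is large.

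*Continuous transitions.* Suppose that $R$ is fixed and $w_0>0$. For any $u>0$, a sufficiently fine partition has level-$(\ell-1)$ cells of mass at most $u$ whose union has mass at least $w_0/2$. Activate these cells only, with all amplitudes equal to $\delta>0$. Then $\mathcal I\le n^2u$, $|d|\gtrsim w_0\delta^2$, and the prior variances are $O(u)$. The information and variance conditions of Lemma B.2 hold for small $u$. The first two constructions are available for every $R$.

Lemma B.2(a) now gives each term of the asserted rates, and hence their sum up to a constant. Finally, suppose that $\epsilon,\delta\to0$ but $\epsilon\delta+\min(\delta^2,D/n)$ is not $o(n^{-1/2})$. Along a subsequence, one of these two terms is at least a constant multiple of $n^{-1/2}$. Lemma B.2(b), applied to the corresponding construction, rules out an efficient estimator. ∎
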